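# The Price of Exact Beliefs in POMDP Sensitivity Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

In decision making under partial observability, a model is used twice: to compute a policy, and to update the belief on which that policy acts. Ross, Izadi, Mercer and Buckeridge bounded the loss when one inexact model does both jobs. We show that giving the policy the *exact* belief can make it much worse, and we determine by how much.

Suppose the transition and observation probabilities have small relative errors $\alpha$ and $\beta$, and the rewards are known and lie in $[-1,1]$. Let $H=1/(1-\gamma)$, and measure losses per step. The agent with inexact beliefs loses $O((\alpha+\beta)\sqrt H)$. With exact beliefs, the worst-case loss is asymptotic to $\max(\alpha,\beta)H$ as $H\to\infty$, as long as this quantity is below one.

More generally, we find the best guarantee available to a stationary deterministic belief policy that may be $\eta$-suboptimal in its own model, for $\eta\to0$ with $\eta=o((\alpha+\beta)\sqrt H)$. Below the same cap, it is asymptotic to $Hc(\eta)$, where $c$ is the value of an explicit stopping problem for a random walk. A six-state tiger problem gives the lower bound, and a convex rescaling of the α-vectors gives the upper bound. If also $\eta\gg(\alpha+\beta)\sqrt{\log H}$, randomized policies do not improve the leading constant.

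## 1 Introduction

Partially Observable Markov Decision Processes (POMDPs) are used in medical decision support, surveillance and robotics, where their parameters are known only approximately. A deployed system usually has two parts. A state estimator maintains a belief, and a policy maps that belief to an action. Recomputing the policy is expensive, while recalibrating the estimator is cheap. The estimator may therefore use a better model than the one for which the policy was computed, and one would hope that this does no harm.

Ross, Izadi, Mercer and Buckeridge [1] extended the simulation lemma for MDPs [2] to POMDPs. We normalize values by $1-\gamma$, take rewards in $[-1,1]$, and write $H=1/(1-\gamma)$. For relative errors $\alpha$ in the transitions and $\beta$ in the observations, their Theorem 6 bounds the loss by $2\gamma(\alpha+\beta)H$. They leave open whether their bounds are reached. Their proof uses the fact that the agent also maintains its belief with the inexact model, and so follows one fixed conditional plan. For that agent, a standard application of Pinsker's inequality improves $H$ to $\sqrt H$. The plan is no longer fixed when the belief comes from a different model.

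Several lines of research are close to this question. Lobel and Parr [3] found the tight simulation lemma for total variation error. Their extremal example makes a zero probability positive, which a relative error cannot do. Demirci, Kara and Yüksel [4] bound the effect of model error on belief dynamics and optimal costs, and Kraske et al. [5] study how much observation error a given policy tolerates. The loss from approximating the belief was studied by McAllester and Singh [6] and by Poupart and Boutilier [7]. In MDPs, it is classical that acting greedily on an inexact value function can cost an extra factor $H$, because the agent may repeat a useless action forever [8, 9]. Our examples produce this behavior through the belief update. When the model is exact, Hauskrecht [10] showed that using the belief to reselect the node of a finite-state controller never hurts. Our upper bounds adapt that argument to inexact models. To our knowledge, no earlier work gives the separation or the trade-off below.

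In this paper, we ask for the best loss $L(\eta)$ that can be guaranteed with exact beliefs by a map from beliefs to actions that is $\eta$-optimal in the inexact model. We determine it to leading order when $H\to\infty$, $\alpha,\beta,\eta\to0$, $\eta=o((\alpha+\beta)\sqrt H)$, and the loss is below one. The two ends of the answer are

$$L(0)\sim\max(\alpha,\beta)\,H,\qquad\qquad L(\eta)\sim\frac{(\alpha^2+\beta^2)H}{4\eta}\quad\text{for }\eta\gg\alpha+\beta .$$

Thus the order of the multiplicative bound in [1] is reached by the agent with exact beliefs. For that agent, the order can be improved only by giving up optimality in the planning model, and the second formula is the rate of exchange.

## 2 POMDPs

A POMDP $M=(S,A,Z,T,O,R)$ has finite sets of states, actions and observations, transition probabilities $T^a(s,s')$, observation probabilities $O(a,s',z)$, and rewards $R(s,a)\in[-1,1]$. The discount factor is $\gamma\in(0,1)$. We write $P_{s,a}(s',z)=T^a(s,s')O(a,s',z)$, and $P_{s,a}g$ for the expectation of a function $g(s',z)$ under this distribution. The set of beliefs is $B$, and $b^{az}$ is the Bayes update of $b$ in $M$.

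A *conditional plan* $p$ assigns an action to every finite sequence of observations. It consists of a first action $a$ and continuations $p_z$. Its normalized α-vector, which we denote by $w_p\in[-1,1]^S$, satisfies

$$w_p(s)=(1-\gamma)R(s,a)+\gamma\sum_{s',z}P_{s,a}(s',z)\,w_{p_z}(s'). \tag{1}$$

The set of plans is compact in the product topology, and $w_p$ is continuous in $p$. The optimal value is $V^*(b)=\max_p b\cdot w_p$.

As in [1], a *policy* is a map $\pi:B\to A$. Its value $V_\pi(b)$ is $(1-\gamma)E\sum_{t\ge0}\gamma^tR(s_t,a_t)$ when $M$ both generates the data and updates the belief.

We compare $M$ with an approximate model $\hat M$ that has the same $S,A,Z,R$ and $\gamma$. Quantities computed entirely in $\hat M$ carry a hat. The *nominal loss* and the *true loss* of a policy are

$$\hat\ell(\pi)=\sup_b\big(\hat V^*(b)-\hat V_\pi(b)\big),\qquad \ell(\pi)=\sup_b\big(V^*(b)-V_\pi(b)\big).$$

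Since the two belief updates differ, $\pi$ generally induces different conditional plans in the two models.

## 3 Parameter Perturbations with Exact Beliefs

We first give a general method for building policies from $\hat M$ that tolerate exact beliefs. We then optimize it for multiplicative perturbations and prove a matching lower bound. Finally, we consider randomized policies.

### 3.1 General Bound

**Definition:** An *$\eta$-score* is a continuous convex function $\psi:[-1,1]\to\mathbb R$ with $u-\eta\le\psi(u)\le u$. At belief $b$, the policy $\pi_\psi$ plays the first action of a plan attaining

$$W(b)=\max_p\sum_s b(s)\,\psi(\hat w_p(s)).$$

Ties are broken arbitrarily. The choice $\psi(u)=u$ gives the optimal policies of $\hat M$.

**Lemma 1** *Let $\psi$ be an $\eta$-score and $\kappa\ge0$. Suppose that for all $s,a$ and all $g:S\times Z\to[-1,1]$,*

$$P_{s,a}\,\psi(g)\ \ge\ \psi(\hat P_{s,a}\,g)-\kappa. \tag{2}$$

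*Then $V_{\pi_\psi}(b)\ge\hat V^*(b)-\eta-H\kappa$ for all $b$. Moreover, every $\eta$-score satisfies $\hat\ell(\pi_\psi)\le\eta$.*

**Proof:** Let $p$ be the plan selected at $b$, let $a$ be its first action, and put $g(s',z)=\hat w_{p_z}(s')$. Equation (1), convexity and $\psi(u)\le u$ give the first inequality below, and (2) gives the second:

$$\psi(\hat w_p(s))\le(1-\gamma)R(s,a)+\gamma\psi(\hat P_{s,a}g)\le(1-\gamma)R(s,a)+\gamma P_{s,a}\psi(g)+\gamma\kappa .$$

Average over $s\sim b$. Since $p_z$ is a candidate in the maximum defining $W(b^{az})$,

$$W(b)\le(1-\gamma)\sum_sb(s)R(s,a)+\gamma\sum_z\Pr(z\mid b,a)\,W(b^{az})+\gamma\kappa .$$

The function $W$ is bounded, so unfolding this inequality gives $W\le V_{\pi_\psi}+H\kappa$. Also $W\ge\hat V^*-\eta$, which proves the first claim. For the second, take $M=\hat M$. Then (2) holds with $\kappa=0$ by Jensen's inequality. □

Let $D=\max_{s,a}\mathrm{KL}(P_{s,a}\|\hat P_{s,a})$. The next lemma is the standard argument mentioned in the introduction.

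**Lemma 2** *Every conditional plan satisfies $\|w_p-\hat w_p\|_\infty\le\sqrt{2HD}$. Hence $\|V^*-\hat V^*\|_\infty\le\sqrt{2HD}$, and the agent that plans optimally and updates its belief with $\hat M$ loses at most $2\sqrt{2HD}$ in $M$.*

**Proof:** By the chain rule, the laws of the first $t$ transitions under $p$ in the two models have divergence at most $tD$. By Pinsker's inequality, the expected rewards at time $t$ differ by at most $\sqrt{2tD}$. Average with weights $(1-\gamma)\gamma^t$, under which $t$ has mean $\gamma H$, and use concavity of the square root. The last claim follows because that agent executes a conditional plan that is optimal in $\hat M$. □

Our first score is explicit and needs no knowledge of the size of the error. It uses the exponential duality familiar from robust control [11].

**Theorem 1** *For $\eta>0$, let*

$$\psi(u)=-\frac1{2\eta}\ln\big(\cosh2\eta-u\sinh2\eta\big).$$

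*Then $\hat\ell(\pi_\psi)\le\eta$, and for every true model $M$,*

$$\ell(\pi_\psi)\le\frac{HD}{2\eta}+\eta+\sqrt{2HD}.$$

**Proof:** The argument of the logarithm is $Ee^{-2\eta Y}$, where $Y$ is a random sign with mean $u$. By Jensen's inequality and Hoeffding's lemma, it lies between $e^{-2\eta u}$ and $e^{-2\eta u+2\eta^2}$. It is also affine in $u$. Thus $\psi$ is an $\eta$-score.

Apply the variational inequality $Pf\le\ln\hat Pe^f+\mathrm{KL}(P\|\hat P)$ to $f=-2\eta\psi(g)$. Since $e^{-2\eta\psi}$ is affine, $\ln\hat Pe^f=-2\eta\psi(\hat Pg)$. So (2) holds with $\kappa=D/(2\eta)$, and Lemmas 1 and 2 finish the proof. □

For small $\eta$, this score is close to $u-\eta(1-u^2)$. Among plans of nearly equal value, it prefers those whose outcome depends strongly on the current hidden state. In effect, it prefers committing to postponing. Taking $\eta=\sqrt{HD/2}$ recovers the guarantee of Lemma 2.

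### 3.2 Multiplicative Bound

Fix $\alpha,\beta\in[0,1)$, not both zero.

**Definition:** Following [1], $\hat M$ is an *$(\alpha,\beta)$-multiplicative approximation* of $M$ if $|\hat T-T|\le\alpha T$ and $|\hat O-O|\le\beta O$ entrywise. For $\eta\ge0$, let

$$L(\eta)=\sup_{\hat M}\ \ \inf_{\pi:\ \hat\ell(\pi)\le\eta}\ \ \sup_M\ \ell(\pi).$$

Here $\hat M$ ranges over all finite POMDPs with discount factor $\gamma$, and $M$ ranges over the models of which $\hat M$ is an $(\alpha,\beta)$-multiplicative approximation.

We will express $L$ through a random walk. Put

$$\bar\alpha=\operatorname{artanh}\alpha,\qquad\bar\beta=\operatorname{artanh}\beta,\qquad\varepsilon^2=\bar\alpha^2+\bar\beta^2,\qquad d=\bar\alpha+\bar\beta\le\sqrt2\,\varepsilon .$$

For small errors, $\varepsilon^2\sim\alpha^2+\beta^2$. Let $\xi_i,\zeta_i$ be independent fair signs, and define

$$X_t=\sum_{i=1}^t(\bar\alpha\xi_i+\bar\beta\zeta_i),\qquad\Lambda_t=\prod_{i=1}^t(1+\alpha\xi_i)(1+\beta\zeta_i)=e^{X_t-Kt},$$

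where $K=\ln\cosh\bar\alpha+\ln\cosh\bar\beta\le\varepsilon^2/2$. Finally, let

$$c(\eta)=\sup_\tau\frac{E|X_\tau|-\eta}{E\tau}, \tag{3}$$

where $\tau\ge1$ ranges over bounded stopping times of the sequence $(\xi_i,\zeta_i)$.

**Lemma 3** *The function $c$ is nonincreasing, $c(0)=\max(\bar\alpha,\bar\beta)$, and*

$$\frac{\varepsilon^2}{4(\eta+d)}\le c(\eta)\le\frac{\varepsilon^2}{4\eta}.$$

*If $\alpha=0$ or $\beta=0$, then $c(\eta)=\max_{j=1,2,\dots}(j\varepsilon-\eta)/j^2$.*

**Proof:** Monotonicity is clear. Wald's identities give $E|X_\tau|\le E|X_1|\,E\tau$ and $EX_\tau^2=\varepsilon^2E\tau$. The first is an equality for $\tau=1$, so $c(0)=E|X_1|=\max(\bar\alpha,\bar\beta)$. The second gives

$$E|X_\tau|\le\varepsilon\sqrt{E\tau}\le\eta+\frac{\varepsilon^2}{4\eta}E\tau .$$

Exit times from bounded intervals may be used in (3), by truncating and passing to the limit. The exit time from $(-x,x)$ has $x\le|X_\tau|\le x+d$, so $E\tau\le(x+d)^2/\varepsilon^2$. Taking $x=2\eta+d$ proves the lower bound.

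If $\alpha=0$ or $\beta=0$, then $X_t/\varepsilon$ is a simple random walk. Call the stated maximum $c_0$. Every integer $j\ge0$ satisfies $j\varepsilon\le\eta+c_0j^2$. Substituting $j=|X_\tau|/\varepsilon$ and taking expectations gives $c(\eta)\le c_0$. The exit time from $(-j\varepsilon,j\varepsilon)$, for the maximizing $j$, gives equality. □

The next lemma reduces every multiplicative perturbation to the biasing of two coins. A similar reduction is used in differential privacy [12].

**Lemma 4** *Let $\hat M$ be an $(\alpha,\beta)$-multiplicative approximation of $M$. For each $s,a$, one can couple $(s',z)\sim P_{s,a}$ with $(\xi_1,\zeta_1)$ so that $\hat P_{s,a}g=E[\Lambda_1g(s',z)]$ for every $g$. Moreover, $D\le\varepsilon^2/2$.*

**Proof:** The two models have the same supports. Given $(s',z)$, draw the two signs independently, with means

$$\frac1\alpha\left(\frac{\hat T^a(s,s')}{T^a(s,s')}-1\right)\qquad\text{and}\qquad\frac1\beta\left(\frac{\hat O(a,s',z)}{O(a,s',z)}-1\right).$$

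Use mean zero if the corresponding parameter is zero. Both means lie in $[-1,1]$. Rows of stochastic matrices sum to one, so $E\xi_1=0$ and $E[\zeta_1\mid s',\xi_1]=0$. Hence the signs are fair and independent.

By construction, $E[\Lambda_1\mid s',z]=\hat P_{s,a}(s',z)/P_{s,a}(s',z)$, which is the first claim. Jensen's inequality then gives $\mathrm{KL}(P_{s,a}\|\hat P_{s,a})\le-E\ln\Lambda_1=K$. □

In particular, the agent of [1] loses at most $2\varepsilon\sqrt H$. For the agent with exact beliefs, we take as score the convex conjugate of an optimal stopping value.

**Theorem 2** *For all $\gamma\in(0,1)$ and $\eta\ge0$,*

$$L(\eta)\le H\big(c(\eta)+\varepsilon^2\big)+\eta+\varepsilon\sqrt H .$$

*For $\eta=0$, this bounds the true loss of every optimal policy of $\hat M$.*

**Proof:** Put $\kappa=c(\eta)+\varepsilon^2$. For $x\ge0$ and $u\in[-1,1]$, define

$$U(x)=\sup_\tau E\big[\,|x\Lambda_\tau-1|-\kappa\tau\big],\qquad\psi(u)=\sup_{x\ge0}\big(xu-U(x)\big),$$

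where $\tau\ge0$ ranges over bounded stopping times. Clearly $U(x)\le x+1$. We may stop at once, or take one step and then continue nearly optimally. These two options give

$$U(x)\ge|x-1|,\qquad U(x)\ge E\,U(x\Lambda_1)-\kappa. \tag{4}$$

Next we show that $U(1)\le\eta$. The choice $\tau=0$ contributes zero. For $\tau\ge1$, use $E\Lambda_\tau=1$, $EX_\tau=0$ and $1-\Lambda_\tau\le-\ln\Lambda_\tau$ to obtain

$$E|\Lambda_\tau-1|=2E(1-\Lambda_\tau)_+\le2E(K\tau-X_\tau)_+\le\varepsilon^2E\tau+E|X_\tau|\le\eta+\kappa E\tau .$$

Taking $x=1$ now gives $\psi(u)\ge u-\eta$, and the first part of (4) gives $\psi(u)\le u$. As a finite-valued supremum of affine functions on a closed interval, $\psi$ is convex and continuous. Thus it is an $\eta$-score.

Under the coupling of Lemma 4, for every $x\ge0$,

$$P_{s,a}\psi(g)\ \ge\ E\big[x\Lambda_1g-U(x\Lambda_1)\big]\ \ge\ x\,\hat P_{s,a}g-U(x)-\kappa,$$

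by the second part of (4). The supremum over $x$ gives (2), and Lemmas 1, 2 and 4 give the bound. When $\eta=0$, the score is the identity, so every optimal policy of $\hat M$ is of the form $\pi_\psi$. □

### 3.3 Lower Bound

We use a version of the tiger problem [13], with a listening cost $\rho\in(0,1]$. There are four states $(\theta,y)\in\{\pm1\}^2$, and two absorbing states that pay $+1$ and $-1$ per step. The sign $\theta$ identifies the good door. There are three actions.

1. *Open $u$*, for $u=\pm1$, pays $u\theta$ and leads to the absorbing state that pays $u\theta$. Absorbing states emit a fixed observation.
2. *Listen* pays $-\rho$, preserves $\theta$ and redraws $y$. The agent observes the new $y$ and a sensor reading $z\in\{\pm1\}$.

In $M$, the new $y$ and the reading $z$ are independent fair signs. In $\hat M$, they are independent given $\theta$, with probabilities $(1+\alpha\theta y)/2$ and $(1+\beta\theta z)/2$. So $\hat M$ is an $(\alpha,\beta)$-multiplicative approximation of $M$.

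Let $b_y$ be the belief at which $y$ is known and $\theta$ is uniform. Define

$$r(\eta)=\frac{\varepsilon^2}{2c(\eta)},\qquad\rho^*(\eta)=\big(1-5r(\eta)^2\big)Hc(\eta)-4r(\eta).$$

By Lemma 3, $r(\eta)\le2(\eta+d)$.

**Lemma 5** *If $\rho<\rho^*(\eta)$, then in $\hat M$ some plan that listens and then opens a door has value greater than $\eta$ at both $b_+$ and $b_-$.*

**Proof:** By continuity, choose $0<c'<c(\eta)$ so that $r=\varepsilon^2/(2c')$ satisfies

$$\rho\le(1-5r^2)Hc'-4r. \tag{5}$$

By (3), there is a bounded stopping time $\tau\ge1$ with

$$E|X_\tau|-c'E\tau>\eta. \tag{6}$$

We first show that $\tau$ may be assumed to be at most the exit time $\sigma$ from $(-r,r)$. Let $h(x)=x^2/(2r)+r/2$ for $|x|\le r$, and $h(x)=|x|$ otherwise. Then $h(x)\ge|x|$ and $h'$ is $(1/r)$-Lipschitz. Hence

$$Eh(x+X_1)\le h(x)+\frac{\varepsilon^2}{2r}=h(x)+c',$$

so $h(X_t)-c't$ is a supermartingale. On the event $\sigma<\tau$, the conditional expectation of $|X_\tau|-c'\tau$ at time $\sigma$ is therefore at most $h(X_\sigma)-c'\sigma=|X_\sigma|-c'\sigma$. Replacing $\tau$ by $\min(\tau,\sigma)$ thus preserves (6).

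Now $|X_t|<r$ for $t<\tau$. Since $c'\le\varepsilon$, we have $r\ge\varepsilon/2$, and so $|X_\tau|\le r+d\le4r$. Also $K\le rc'$.

Identify the observed pairs $(y,z)$ with $(\xi_i,\zeta_i)$. Consider the plan that listens until $\tau$ and opens door $\operatorname{sign}X_\tau$. Given $\theta$, the first $t$ observations in $\hat M$ have density $e^{\theta X_t-Kt}$ with respect to fair signs. With $E$ still referring to fair signs, the gain from the door is

$$E\big[(\gamma e^{-K})^\tau\sinh|X_\tau|\big]\ \ge\ E\big[|X_\tau|\big(1-\tau(K+1/H)\big)\big]\ \ge\ E|X_\tau|-4r\Big(rc'+\frac1H\Big)E\tau .$$

The cost of listening is at most

$$\frac\rho H\sum_{t\ge0}E\big[\mathbf 1_{\{\tau>t\}}e^{-Kt}\cosh X_t\big]\le\frac{\rho\cosh r}{H}\,E\tau .$$

Since $\rho>0$, (5) implies $r<1$, so $\cosh r\le1+r^2$. Then (5) gives $\rho\cosh r\le(1-4r^2)Hc'-4r$. The gain minus the cost is therefore at least $E|X_\tau|-c'E\tau$, which exceeds $\eta$. □

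**Theorem 3** *If $\rho<\rho^*(\eta)$, then in this six-state example every policy with $\hat\ell(\pi)\le\eta$ has $\ell(\pi)\ge\rho$. Consequently, $L(\eta)\ge\min\{1,\rho^*(\eta)\}$.*

**Proof:** Opening a door at $b_y$ has value zero in both models. By Lemma 5, a policy with $\hat\ell(\pi)\le\eta$ must listen at both $b_+$ and $b_-$. In $M$, listening reveals nothing about $\theta$, so the exact belief remains in $\{b_+,b_-\}$. The policy listens forever and has value $-\rho$, whereas opening has value zero. □

This lower bound uses a single pair of models, so it holds even if the designer of the policy knows both. We now compare it with the upper bound.

**Theorem 4** *Suppose that $H\to\infty$, that $\alpha,\beta,\eta\to0$, and that $\eta=o(\varepsilon\sqrt H)$. Then*

$$\min\{1,L(\eta)\}\ \sim\ \min\{1,Hc(\eta)\}.$$

*In this formula, $c(\eta)$ may be replaced by:*

1. *$\max(\alpha,\beta)$, if $\eta=0$;*
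2. *$(\alpha^2+\beta^2)/(4\eta)$, if $\eta/\varepsilon\to\infty$;*
3. *$\max_{j=1,2,\dots}(j\varepsilon-\eta)/j^2$, if $\alpha=0$ or $\beta=0$.*

**Proof:** Write $c=c(\eta)$ and $r=r(\eta)$. Since $r\le2(\eta+d)$, we have $r\to0$ and $r=o(\varepsilon\sqrt H)$. Hence

$$\frac{\varepsilon^2}{c}=2r\to0,\qquad\frac{\varepsilon\sqrt H}{Hc}=\frac{2r}{\varepsilon\sqrt H}\to0.$$

It follows that $\eta$ and $r$ are also $o(Hc)$. So both $\rho^*(\eta)$ and the bound of Theorem 2 are $(1+o(1))Hc$. The three cases follow from Lemma 3. □

In case 2, the explicit policy of Theorem 1 already attains the leading term. Case 3 shows that with a single source of error the limiting trade-off is piecewise linear in $\eta$.

### 3.4 Randomized Policies

An agent could escape the previous example by occasionally opening a door at random. We show that this remedy fails in general. A *randomized policy* maps each belief to a distribution on $A$, which is sampled afresh at every step. Softmax action selection is an example. Define $L_{\rm rand}$ like $L$, with these policies allowed.

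We use the Carne–Varopoulos inequality [14, 15]. It states that an irreducible reversible Markov chain $Q$ with stationary distribution $\mu$ satisfies

$$Q^t(i,j)\le2\sqrt{\mu(j)/\mu(i)}\;e^{-\operatorname{dist}(i,j)^2/(2t)}\qquad(t\ge1), \tag{7}$$

where dist is the distance in the graph of the chain.

**Theorem 5** *Suppose that $H\to\infty$, $\eta\to0$, $\varepsilon\sqrt{\ln H}=o(\eta)$ and $\eta=o(\varepsilon\sqrt H)$. Then*

$$\min\{1,L_{\rm rand}(\eta)\}\ \sim\ \min\Big\{1,\frac{(\alpha^2+\beta^2)H}{4\eta}\Big\}.$$

**Proof:** The upper bound follows from $L_{\rm rand}\le L$. For the lower bound, we put a corridor between the listening post and the doors. Nominal near-optimality will force an uninformed agent to walk back quickly. By (7), it will then almost never cross the corridor in the other direction.

*Parameters.* Fix $\nu\in(0,1/3)$ and put

$$\eta_1=(1+\nu)\eta,\quad\eta_2=(1+3\nu)\eta,\quad\rho=\min\Big\{1,\frac{(1-\nu)\varepsilon^2H}{4\eta_2}\Big\},\quad m=\frac{\eta H}\rho,\quad n=\Big\lfloor\frac{\nu m}2\Big\rfloor .$$

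The assumptions give $m/H=\eta/\rho\to0$. Also $m\ge4\eta^2/\varepsilon^2$, so $m/\ln H\to\infty$. By Lemma 3 and the proof of Theorem 4, $\rho^*(\eta_2)\sim\varepsilon^2H/(4\eta_2)$. We may therefore assume that $\eta_2\le\rho<\rho^*(\eta_2)$ and $n\ge1$.

*The example.* Add a position $i\in\{0,\dots,n\}$ to each nonabsorbing state. Listening works as before at position 0 and has no effect elsewhere. The two opening actions work as before at position $n$, and elsewhere they move from $i$ to $i+1$. A new action, *back*, moves from $i$ to $\max(i-1,0)$. Every step before a door is opened pays $-\rho$. Every step other than listening at position 0 emits a fixed observation.

Let $b_{y,i}$ be the belief at which $y$ and $i$ are known and $\theta$ is uniform. For the rest of the proof, add $\rho$ to all values, which does not change losses. Opening door $u$ at time $t$ is then worth $\gamma^t(\rho+u\theta)$, and never opening is worth zero. Let $\pi$ be a randomized policy with $\hat\ell(\pi)\le\eta$, and fix $y$.

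*The policy must walk back.* Let $J$ be the optimal value of $\hat M$ at $b_{y,0}$. The plan of Lemma 5, with a walk to the doors inserted, gives $J\ge\gamma^n(\rho+\eta_2)$. The optimal value at $b_{y,n}$ is therefore at least

$$F:=\gamma^nJ\ \ge\ (1-2n/H)(\rho+\eta_2)\ \ge\ \rho+\eta_2-4\rho n/H\ \ge\ \rho+\eta_1 .$$

Run $\pi$ in $\hat M$ from $b_{y,n}$ until it first listens at position 0 or opens a door. This part of the run is independent of $\theta$. There are three cases for the conditional value of the whole run.

- If it listens at a time $t\le3m$, the value is at most $\gamma^tJ\le F$, since $t\ge n$.
- If it listens at a time $t>3m$, then $t-n\ge2m$. The value is at most $Fe^{-2\eta/\rho}\le F\rho/(\rho+\eta_1)\le F-\eta_1$.
- If it opens first, or does neither, the value is at most $\rho\le F-\eta_1$.

Since the nominal loss is at most $\eta$, the first case has probability at least $1-\eta/\eta_1\ge\nu/2$.

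*The policy rarely walks forward.* Let $Q$ be the chain on positions induced by $\pi$ at the beliefs $b_{y,i}$, where listening and opening a door count as staying in place. By the previous step, $Q$ reaches 0 from $n$ within $3m$ steps with probability at least $\nu/2$. In particular, every backward move has positive probability.

If some forward move has probability zero, then $n$ cannot be reached from 0. Otherwise $Q$ is an irreducible birth-and-death chain, and hence reversible. Some $t\le3m$ has $Q^t(n,0)\ge\nu/(6m)$, so (7) gives

$$\frac{\mu(n)}{\mu(0)}\le q:=\Big(\frac{12m}\nu\Big)^2e^{-n^2/(3m)} .$$

The ratio on the left is the expected number of visits to $n$ during an excursion from 0. In either case, and for either value of $y$, an excursion from 0 therefore reaches $n$ with probability at most $q$. Since $n\sim\nu m/2$, $m\le H$ and $m/\ln H\to\infty$, we have $Hq\to0$.

*The true loss.* Run $\pi$ in $M$ from $b_{+,0}$. Until a door is opened, the belief is always some $b_{y,i}$, and $y$ changes only at position 0. To open a door, the agent needs an excursion that reaches $n$. Such an excursion starts at any given time with probability at most $q$. The actions are independent of $\theta$, so the value of $\pi$ is at most $\rho\sum_t\gamma^tq=\rho Hq$.

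Walking straight to a door is worth $\gamma^n\rho$, and $n/H\to0$. Hence $\ell(\pi)\ge\rho(\gamma^n-Hq)=(1-o(1))\rho$. Letting $\nu\to0$ completes the proof. □

## 4 Worked Examples

The effect is already large at ordinary parameter values. Take the six-state example with $\gamma=0.99$, $\alpha=0$, $\beta=0.01$ and $\rho=0.9$. Add $\rho$ to all values, and let $x$ be the posterior mean of $\theta$ in $\hat M$. Opening the better door is worth $\rho+|x|$.

At $x=0$, listening once and then opening is worth $\gamma(\rho+\beta)=0.9009>\rho$. We check that opening at all other reachable beliefs satisfies the Bellman equation. At $|x|=\beta$, listening gives at most $\gamma(\rho+\beta+0.00045)<\rho+\beta$. At larger reachable $|x|$, it gives $\gamma(\rho+|x|)$. So the optimal plan of $\hat M$ listens exactly once. Table 1 shows the resulting losses in $M$.

**Table 1.** Loss per step from $b_+$, with a 1% relative error in the sensor.

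| Policy | Belief maintained with | Loss |
|---|---|---|
| optimal for $\hat M$ | $\hat M$ | $0.009$ |
| optimal for $\hat M$ | $M$ | $0.9$ |
| Theorem 1 with $\eta=0.05$ | $M$ | at most $0.21$ (guaranteed) |

The effect does not depend on the true belief being exactly uniform, or on the filter having a long memory. Remove $y$ and the observations, and replace listening by a *shuffle* action of cost $\rho<\gamma\alpha H$. Shuffling redraws $\theta$ with mean $\alpha$ in $\hat M$ and with mean $x_0$ in $M$, where $x_0$ is any number with $0\le x_0<\gamma\alpha-\rho/H$. This is an $(\alpha,0)$-multiplicative approximation.

The optimal policy of $\hat M$ shuffles whenever $\rho+|x|<\gamma(\rho+\alpha)$, and in particular at $x=x_0$. Starting there, the agent that keeps its own belief shuffles once and loses $(\rho+x_0)/H$. The agent with exact beliefs shuffles forever and loses $\rho+x_0$, which is exactly $H$ times as much.

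## 5 Discussion

In both examples, the policy pays for a small improvement in its belief that the planning model predicts. The inexact estimator reports that the improvement has arrived, and the agent moves on. The exact estimator reports that it has not, and the policy pays again.

The upper bounds extend to other mismatches. Suppose the estimator uses a third model $\tilde M$, where $\hat M$ is a multiplicative approximation of $\tilde M$, and $\tilde M$ is a multiplicative approximation of $M$ with parameter $\varepsilon'$. Theorems 1 and 2 bound the loss in $\tilde M$. The estimator and policy together form a conditional plan, so by Lemmas 2 and 4 the loss in $M$ is larger by at most $2\varepsilon'\sqrt H$. An error in the rewards adds at most $2\|R-\hat R\|_\infty$, because beliefs do not depend on rewards.

The proof of Lemma 1 only needs a set of plans that is closed under taking continuations. It therefore applies to the nodes of any finite-state controller, with the value of the controller's best node in place of $\hat V^*$. In that setting, the policy is obtained by applying $\psi$ to the stored α-vectors, without solving the POMDP again.

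Our lower bounds concern stationary policies that see only the current belief. An agent that has the raw observations can avoid the problem by running the filter of $\hat M$ itself. We have not studied policies that also see a clock, or the exact worst case once the loss exceeds one. For randomized policies, the sharp answer remains open when $\eta$ is positive and of order at most $\varepsilon\sqrt{\ln H}$.

## 6 Conclusion

We studied the sensitivity of stationary POMDP policies to relative model error when the belief is maintained exactly. For long horizons, small errors and losses below one, an optimal policy of the inexact model loses about $\max(\alpha,\beta)H$ per step in the worst case. This is of order $\sqrt H$ times the guarantee that the same policy has with its own inexact belief. In the range of Theorem 4, accepting a nominal loss $\eta$ reduces the worst case to $(1+o(1))Hc(\eta)$, and a six-state tiger problem shows that no deterministic belief policy can guarantee more. In the range of Theorem 5, randomized belief policies face the same limit.
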